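\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\sc Proof:}}{\strut\hfill$\Box$\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\ER}{\mathcal{ER}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Free Boundary Theorem for\\
an Investment Stopping Problem with Nonsmooth Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guan, Li, Xu and Yi on finite-horizon investment and stopping with utility $\frac1\gamma[(x-b)^++K]^\gamma$, where $0<\gamma<1$ and $b,K>0$. The market is complete, with constant coefficients and a nonzero risk premium, and the discount rate is positive. We construct the strong solution of the nonlinear variational inequality, classify its free boundaries, and prove that they are infinitely differentiable and strictly monotone as long as they are finite and have not met. The proof rests on convexity, a linear barrier and one estimate for the heat kernel. It uses no penalization and quotes no regularity theorem for free boundaries. Two clauses of the original statement are corrected: in one borderline case the exercise region is empty, and a bounded exercise interval disappears when the remaining time is long.

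\bigskip
\noindent{\bf Keywords}: Optimal stopping; Optimal investment; Convex duality; Free boundary regularity; Heat kernel.

\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who chooses both a portfolio and a date at which to leave the market faces a mixed problem of control and stopping. In a complete market, convex duality reduces it to a problem of pure stopping (see Karatzas-Wang (2000)). Jian-Li-Yi (2014) studied the resulting free boundary for a power utility. Guan-Li-Xu-Yi (2015), cited below as \cite{GLXY}, treated a manager who is paid with an option, as in Carpenter (2000), so that the utility is neither smooth nor concave. Their main result consists of Theorems 5.4 and 5.5 of \cite{GLXY}. It says that the HJB variational inequality has a strong solution, and that the free boundaries are monotone, infinitely differentiable and of one of four types. Ma-Xing-Zheng (2019) developed this approach for other utilities.

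Two substantial steps in \cite{GLXY} are referred to the literature. The dual solution comes from penalization and $W^{2,1}_p$ estimates. The smoothness of the boundaries comes from Friedman's method (see Friedman (1975)), which passes through the Stefan problem. Other routes to boundary regularity are now available. De Angelis-Lamberton (2024) start from a $C^1$ value function and a continuous boundary, and reach a $C^1$ boundary by means of Pitman's theorem and estimates for Bessel processes. For a related investment model, Ha-Jeon-Ok (2026) combine penalization with boundary Harnack inequalities (see Kukuljan (2021)).

In this paper we prove the main result of \cite{GLXY}, including both of these steps, from textbook facts on optimal stopping and the heat equation. The assumptions on the parameters are \eqref{ass}, and all four cases are treated together. The statement needs two corrections, which are explained in Remark \ref{rem:corr}.

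The proof is simpler in three respects. Firstly, after a change of variables, the gap between the dual value and its obstacle is convex in space wherever stopping can occur. One inequality, \eqref{key}, then gives the shape of the exercise region, the finiteness of its boundaries and their limits at maturity. Secondly, we compare a time increment of the gap with a linear function on a rectangle. This shows at once that the boundaries are locally Lipschitz, with no earlier proof that they, or the time derivative of the value, are continuous. Thirdly, we straighten the boundary, reflect across it, and keep track of regularity in time only. Repeating one convolution estimate then leads from Lipschitz to $C^\infty$, with no boundary Schauder, $L^p$ or Harnack estimates.

Several ideas are borrowed. The dual transformation and the division into cases are those of \cite{GLXY}. The use of Brownian scaling and convexity to bound the derivatives of a stopping value goes back to work on American options (see Jaillet-Lamberton-Lapeyre (1990)). Estimate \eqref{growth} is a one-dimensional form of the nondegeneracy lemma of Caffarelli (1977), and linear barriers are classical for the Stefan problem (see Cannon-Hill (1967)). The work closest to our second step is Section 2.1 of De Angelis-Lamberton (2024). They obtain the Lipschitz property by setting a linear bound on the time derivative against quadratic growth in space. Our version removes their preliminary regularity assumptions and their hitting time estimates. In the third step, the plan of fixing the boundary and gaining half a derivative at a time is due to Schaeffer (1976) (see also Bayraktar-Xing (2009)). We carry it out with the heat kernel in place of Schauder theory.

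Section 2 describes the model. Section 3 introduces the dual problem and lists the standard facts that we use. Section 4 solves the dual problem and studies its free boundaries. Section 5 returns to the original variables, proves the main result (Theorems \ref{thm:V} and \ref{thm:case}), and identifies the solution with the manager's value function. Section 6 concludes.

\section{Model Formulation}

\subsection{The manager's problem}

Let $W$ be an $n$-dimensional Brownian motion with its augmented filtration. The market has a constant interest rate $r$, a constant vector $\mu$ of excess returns and a constant invertible volatility matrix $\sigma$. Wealth follows
\[
dX_t=(rX_t+\mu'\pi_t)\,dt+\pi_t'\sigma\,dW_t .
\]
A portfolio $\pi$ is admissible if it is progressively measurable, square integrable and keeps $X\ge0$. The manager also chooses a stopping time $\tau\in[t,T]$, and the value is
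\begin{equation}\label{value}
V(x,t)=\sup_{\pi,\tau}E_{t,x}\big[e^{-\beta(\tau-t)}U(X_\tau)\big],
\qquad U(x)=\frac1\gamma[(x-b)^++K]^\gamma .
\end{equation}
Throughout, $r$ is any real number and, as is implicit in \cite{GLXY},
\begin{equation}\label{ass}
0<\gamma<1,\qquad \beta,\ b,\ K>0,\qquad a:=|\sigma^{-1}\mu|>0 .
\end{equation}

\subsection{The HJB equation}

The tangent from $(0,U(0))$ to the curved part of the graph of $U$ touches it at a point $\hx>b$ and has slope $k=(\hx-b+K)^{\gamma-1}$. The concave envelope $\varphi$ of $U$ equals $kx+K^\gamma/\gamma$ on $[0,\hx]$ and equals $U$ on $[\hx,\infty)$. The problem studied in \cite{GLXY} is
\begin{equation}\label{V}
\left\{\begin{array}{ll}
\min\Big\{-V_t+\dfrac{a^2}{2}\dfrac{V_x^2}{V_{xx}}-rxV_x+\beta V,\ V-\varphi\Big\}=0,& x>0,\ 0<t<T,\\[4mm]
V(0,t)=K^\gamma/\gamma,\qquad V(x,T-)=\varphi(x).
\end{array}\right.
\end{equation}
We write $W^{2,1}_{\infty,loc}$ for the functions whose time derivative and first two space derivatives are locally bounded. By a strong solution we mean a function of this class which satisfies the equation almost everywhere and attains the boundary and terminal values.

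\section{Dual Problem}

Put $p=\gamma/(1-\gamma)$. The conjugate of $\varphi$ is
\begin{equation}\label{psi}
\psi(y)=\max_{x\ge0}\,(\varphi(x)-xy)=
\begin{cases}
y^{-p}/p+(K-b)y,&0<y\le k,\\
K^\gamma/\gamma,&y\ge k,
\end{cases}
\end{equation}
and $\varphi(x)=\min_{y>0}(\psi(y)+xy)$. The function $\psi$ is positive, convex and nonincreasing. It has a corner at $k$, where $\psi'(k-)=-\hx<0=\psi'(k+)$.

We use the remaining time $s=T-t$ and let it range over $(0,\infty)$. With
\[
\cL=\frac{a^2}{2}y^2\partial_{yy}+(\beta-r)y\partial_y-\beta,\qquad Q=(0,\infty)\times(0,\infty),
\]
the dual problem is
\begin{equation}\label{v}
\min\{v_s-\cL v,\ v-\psi\}=0\ \text{ in }Q,\qquad v(y,0)=\psi(y).
\end{equation}
Away from $k$ we have $-\cL\psi=\Psi$, where
\begin{equation}\label{Psi}
\Psi(y)=
\begin{cases}
\kappa y^{-p}+r(K-b)y,&0<y\le k,\\
\beta K^\gamma/\gamma,&y>k,
\end{cases}
\qquad
\kappa=\frac1\gamma\Big(\beta-r\gamma-\frac{a^2}{2}\frac{\gamma}{1-\gamma}\Big).
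\end{equation}
On $(0,k]$ the function $y^p\Psi(y)$ is affine in $y^{1+p}$. Hence the set
\[
P=\{y\in(0,k):\Psi(y)>0\}
\]
is an interval or is empty. When $\Psi$ changes sign in $(0,k)$, it does so at $y_T=\big(r(b-K)/\kappa\big)^{\gamma-1}$. The four cases of \cite{GLXY} are as follows.
\begin{center}
\begin{tabular}{lll}
{\bf Case I:}&$\kappa\ge0$, $\Psi(k)\ge0$.&$P=(0,k)$, except that $P=\emptyset$ if $\kappa=\Psi(k)=0$.\\
{\bf Case II:}&$\kappa\ge0$, $\Psi(k)<0$.&$P=(0,y_T)$ if $\kappa>0$, and $P=\emptyset$ if $\kappa=0$.\\
{\bf Case III:}&$\kappa<0$, $\Psi(k)>0$.&$P=(y_T,k)$.\\
{\bf Case IV:}&$\kappa<0$, $\Psi(k)\le0$.&$P=\emptyset$.
\end{tabular}
\end{center}

Let $B=-(\sigma^{-1}\mu)'W/a$, which is a standard Brownian motion. Put $\nu=\beta-r-a^2/2$ and $M_\theta=e^{\nu\theta+aB_\theta}$. We \emph{define}
\begin{equation}\label{stop}
v(y,s)=\sup_{0\le\tau\le s}E\big[e^{-\beta\tau}\psi(yM_\tau)\big],
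\end{equation}
and divide $Q$ into the continuation region $\CR_y=\{v>\psi\}$ and the exercise region $\ER_y=\{v=\psi\}$.

Besides It\^o calculus, the proof of the main result uses four standard facts.
\begin{itemize}
\item[(F1)] \emph{Optimal stopping} (Peskir-Shiryaev (2006), Sections 2.2 and 7.1). Suppose that the payoff in \eqref{stop} has an integrable supremum and that $v$ is continuous. Then $e^{-\beta\theta}v(yM_\theta,s-\theta)$ is a supermartingale, the first entrance time of $(yM_\theta,s-\theta)$ into $\{v=\psi\}$ is optimal, and $v_s=\cL v$ holds classically in $\CR_y$.

\item[(F2)] \emph{Maximum principles in a rectangle} (Friedman (1964), Chapter 2). A subsolution of the heat equation attains its maximum on the bottom or a lateral side; by mollification this includes $W^{2,1}_\infty$ subsolutions. Next, take a nonnegative classical supersolution of a linear uniformly parabolic equation with bounded coefficients. If it vanishes at an interior point, it vanishes at that time and all earlier times (the strong maximum principle). If it is positive inside and vanishes at a point of a lateral side, its inward derivative there is positive (Hopf's lemma).

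\item[(F3)] \emph{Interior regularity} (Evans (2010), Section 2.3). A weak solution of the heat equation is smooth. If it is bounded by $A$ on $(z-d/2,z+d/2)\times(s-d^2,s]$, its space derivative at $(z,s)$ is at most $CA/d$ in absolute value.

\item[(F4)] \emph{H\"older spaces} (Triebel (1983), Sections 2.5.7 and 2.5.12). Write $\Delta_\delta\phi(s)=\phi(s+\delta)-\phi(s)$. Let $\alpha>0$ be a noninteger and $m>\alpha$ an integer. A bounded continuous function $\phi$ belongs to $C^\alpha(\mathbb R)$ if and only if $\|\phi\|_\infty+\sup_{\delta>0}\delta^{-\alpha}\|\Delta_\delta^m\phi\|_\infty$ is finite, and this quantity is an equivalent norm.
\end{itemize}

\section{The solution and the free boundaries of problem \eqref{v}}

\begin{theorem}\label{thm:v}
The function $v$ is continuous on $(0,\infty)\times[0,\infty)$, convex and nonincreasing in $y$, and nondecreasing in $s$. For bounded $s$ it satisfies $\psi\le v\le C(1+y^{-p})$. It belongs to $W^{2,1}_{\infty,loc}(Q)$ and is smooth in $\CR_y$, and $v_y$ is continuous in $Q$ and locally Lipschitz in $y$. Moreover,
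\begin{equation}\label{eqv}
v_s-\cL v=\Psi\,\one_{\{v=\psi\}}\ge0\quad\text{a.e. in }Q.
\end{equation}
In particular, $v$ solves \eqref{v}.
\end{theorem}

\begin{proof}
Convexity, monotonicity and the bounds can be read off from \eqref{stop}. By Brownian scaling,
\[
v(y,s)=\sup_{0\le\tau\le1}E\Big[e^{-\beta s\tau}\psi\big(ye^{\nu s\tau+a\sqrt s\,B_\tau}\big)\Big].
\]
We have $\psi(y)+|y\psi'(y)|\le C(1+y^{-p})$, and $\sup_{[0,1]}|B|$ has all exponential moments. So the expectation is locally Lipschitz in $(y,\sqrt s)$, uniformly in $\tau$. The same is then true of $v$, and (F1) applies.

The supermartingale property gives $v(y,s)\ge e^{-\beta\theta}Ev(yM_\theta,s-\theta)$. Integrate this against a nonnegative test function, move the expectation onto the test function by a change of variables, divide by $\theta$ and let $\theta\downarrow0$. We obtain $v_s\ge\cL v$ in distributions. Since $v$ is convex in $y$,
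\[
0\le\frac{a^2}{2}y^2v_{yy}\le v_s-(\beta-r)yv_y+\beta v .
\]
The right side is locally bounded in $Q$, so $v\in W^{2,1}_{\infty,loc}(Q)$. As $v$ is continuous, the local bounds on $v_{yy}$ hold for every $s>0$, and $v_y$ is jointly continuous. Finally, $v_s=\cL v$ in $\CR_y$, while the derivatives of $v$ and $\psi$ agree a.e. on $\ER_y$. This proves \eqref{eqv}.
\end{proof}

\begin{remark}\rm
This $v$ is the dual solution of \cite{GLXY}. Indeed, let $\tilde v$ be a continuous solution of \eqref{v} of class $W^{2,1}_{q,loc}$, $q>2$, with the same growth. By the It\^o--Krylov formula (Krylov (1980), Section 2.10), $e^{-\beta\theta}\tilde v(yM_\theta,s-\theta)$ is a supermartingale, and it is a martingale until $\{\tilde v=\psi\}$ is reached. Hence $\tilde v$ is given by \eqref{stop}.
\end{remark}

\begin{lemma}\label{lem:pos}
If $y=k$ or $\Psi(y)\le0$, then $(y,s)\in\CR_y$ for all $s>0$. Moreover, $v_s>0$ in $\CR_y$.
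\end{lemma}

\begin{proof}
The $C^1$ function $v(\cdot,s)$ cannot touch $\psi$ from above at the convex corner $k$.

Let $N$ be the interior of $\{y<k:\Psi(y)\le0\}$. By \eqref{eqv}, $v_s=\cL v$ a.e. in $N\times(0,\infty)$. There $v-\psi$ is therefore smooth, and $(\partial_s-\cL)(v-\psi)=-\Psi\ge0$. Suppose that it vanishes at $(y,s)$ with $y\in N$. Then it vanishes on $N\times(0,s]$ by (F2), so $\Psi\equiv0$ on $N$. This forces $N=(0,k)$ and $v(k,s)=\psi(k)$, which is impossible. The only point left is $y_T$, when $\Psi$ changes sign. It is an endpoint of $N$. A zero of $v-\psi$ there would be a minimum with $(v-\psi)_y=0$, contrary to Hopf's lemma.

In $\CR_y$ the function $v_s\ge0$ solves the same equation as $v$. If it vanished at $(y,s)$, it would vanish on the whole vertical segment of $\CR_y$ below that point. Since $v=\psi$ at the lower end of the segment, we would get $v(y,s)=\psi(y)$, a contradiction.
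\end{proof}

Now we remove the drift by setting
\[
z=\frac{\sqrt2}{a}\ln y,\qquad u(z,s)=y^{\nu/a^2}\big(v(y,s)-\psi(y)\big),\qquad F(z)=y^{\nu/a^2}\Psi(y).
\]
Then $u\ge0$, $u_s\ge0$ and $u(\cdot,0)=0$. With $c=\beta+\nu^2/(2a^2)>0$, equation \eqref{eqv} becomes
\begin{equation}\label{equ}
u_s-u_{zz}+cu=-F\,\one_{\{u>0\}}\quad\text{a.e., away from }y=k .
\end{equation}
By Lemma \ref{lem:pos}, exercise can occur only for $y\in P$ or $y\in(k,\infty)$. Let $I$ be the image in the variable $z$ of either of these intervals, assumed nonempty. The function $F$ is smooth and positive on $I$. Put
\[
Z_s=\{z\in I:u(z,s)=0\},\qquad s\ge0 .
\]

Fix $s>0$. Where $u>0$ we have $u_{zz}=u_s+cu+F\ge F$. On $Z_s$ we have $u_z=0$, and hence $u_{zz}=0$ a.e. Therefore, for every $s>0$,
\begin{equation}\label{key}
u_{zz}(\cdot,s)\ge F\,\one_{\{u(\cdot,s)>0\}}\quad\text{a.e. on }I .
\end{equation}
In particular, $u(\cdot,s)$ is convex on $I$. Suppose that $u(z,s)>0$ and $[z-d,z+d]\subset I$. By convexity, $u(\cdot,s)$ does not decrease as we move away from $z$ in one of the two directions. Integrating \eqref{key} twice in that direction gives
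\begin{equation}\label{growth}
\max\{u(z-d,s),\,u(z+d,s)\}\ge\frac{d^2}{2}\min_{[z-d,z+d]}F .
\end{equation}

\begin{lemma}\label{lem:shape}
The sets $Z_s$ decrease with $s$, starting from $Z_0=I$, and have the following properties.
\begin{itemize}
\item[(a)] For $s>0$, $Z_s$ is a closed interval of $\mathbb R$ or is empty.
\item[(b)] If $s_0\ge0$, every interior point of $Z_{s_0}$ belongs to $Z_s$ for some $s>s_0$.
\item[(c)] If $I$ is unbounded, $Z_s$ is a half-line for every $s$. In this case we put $s_*=\infty$.
\item[(d)] If $I$ is bounded, there is $s_*\in(0,\infty)$ such that $Z_{s_*}=\bigcap_{s<s_*}Z_s$ is a single point and $Z_s=\emptyset$ for $s>s_*$.
\end{itemize}
\end{lemma}

\begin{proof}
The sets decrease because $u_s\ge0$.

(a) The function $u(\cdot,s)\ge0$ is convex on $I$, and it is positive at the finite endpoints of $I$ by Lemma \ref{lem:pos}.

(b) If $[z-d,z+d]\subset Z_{s_0}$, the left side of \eqref{growth} tends to $0$ as $s\downarrow s_0$. So $u(z,s)=0$ for $s$ near $s_0$.

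(c) The infinite end of $I$ corresponds to $y=\infty$ or to $y=0$. In the first case put $\psi_*=K^\gamma/\gamma$ and $\lambda=-p$. In the second put $\psi_*=y^{-p}/p+(K-b)y$ and $\lambda=2$. Near that end, $\psi_*=\psi$ and $\cL\psi_*=-\Psi<0$. The explicit formulas then show that
\[
\psi-\psi_*\le Cy^\lambda\quad\text{and}\quad\cL\psi_*\le Cy^\lambda\qquad\text{on all of }(0,\infty).
\]
Applying Dynkin's formula to $\psi_*$ in \eqref{stop}, we get
\[
v(y,s)\le\psi_*(y)+C(1+s)\,y^\lambda\,E\sup_{\theta\le s}M_\theta^\lambda .
\]
At the end in question, $\Psi$ is asymptotic to a positive multiple of a power of $y$, and $y^\lambda=o(\Psi)$. Thus $F$ is asymptotic to a positive multiple of an exponential, and $u(\cdot,s)=o(F)$. So \eqref{growth} with $d=1$ fails for all $z\in I$ with $|z|$ large, and these points lie in $Z_s$.

(d) A bounded $I$ occurs only in Case III, where $\kappa<0$. We have $\psi\ge\varepsilon y^{-p}$ for some $\varepsilon>0$, so the choice $\tau=s$ gives $v(y,s)\ge\varepsilon y^{-p}e^{-p\kappa s}$. For large $s$ this exceeds $\psi$ throughout $[y_T,k]$. Hence $s_*=\sup\{s:Z_s\ne\emptyset\}$ is finite, and it is positive by (b). By continuity $Z_{s_*}=\bigcap_{s<s_*}Z_s$. This set is nonempty by compactness and has no interior by (b).
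\end{proof}

We turn to regularity. Let $\rho(s)$, $0<s<s_*$, be a finite endpoint of $Z_s$. The reflection $z\mapsto-z$ preserves the form of \eqref{equ}, so we may assume that $\rho$ is the right endpoint. It is then nonincreasing.

\begin{lemma}\label{lem:lip}
Let $[s',s'']\subset(0,s_*)$, and let $\ell\in I$ satisfy $\ell>\rho(s')$. Then $\rho$ is Lipschitz on $[s',s'']$, and
\begin{equation}\label{linear}
0<u_s(z,s)\le C\,(z-\rho(s))\qquad\text{for }\rho(s)<z\le\ell,\ s'\le s\le s''.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:shape}(b), $\ell\in Z_{s_1}$ for some $s_1\in(0,s')$. So $u(\ell,\cdot)$ vanishes on $[0,s_1]$ and has a Lipschitz constant $L$ on $[0,s'']$. Fix $s_0\in[s',s'']$ and $0<\delta<s_1$, and put $z_0=\rho(s_0)$. On the rectangle $[z_0,\ell]\times[s_1,s_0]$ consider
\[
D(z,s)=u(z,s)-u(z,s-\delta)\ge0 .
\]
By \eqref{equ},
\[
D_s-D_{zz}=-cD-F\big(\one_{\{u(z,s)>0\}}-\one_{\{u(z,s-\delta)>0\}}\big)\le0 .
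\]
On the left side $D=0$, because $z_0\in Z_{s_0}$. On the bottom $D=0$, because $[z_0,\ell]\subset Z_{s_1}$. On the right side $D\le L\delta$. The maximum principle gives
\begin{equation}\label{barrier}
D(z,s_0)\le L\delta\,\frac{z-z_0}{\ell-z_0}\le C\delta\,(z-z_0),\qquad C=\frac{L}{\ell-\rho(s')} .
\end{equation}
Dividing by $\delta$ and letting $\delta\downarrow0$ proves the upper bound in \eqref{linear}. The lower bound is in Lemma \ref{lem:pos}.

If $s_0-\delta\ge s'$, take $z=\rho(s_0-\delta)$ in \eqref{barrier} and write $d=z-z_0$. By \eqref{key},
\[
\frac{d^2}{2}\min_{[\rho(s''),\ell]}F\le u(z,s_0)=D(z,s_0)\le C\delta d .
\]
Hence $0\le\rho(s_0-\delta)-\rho(s_0)\le C'\delta$.
\end{proof}

\begin{lemma}\label{lem:smooth}
We have $\rho\in C^\infty(0,s_*)$ and $\rho'<0$.
\end{lemma}

\begin{proof}
Fix an open interval $S$ with compact closure in $(0,s_*)$, and a small $\varepsilon>0$.

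{\bf Step 1: Reflection.} For $0<\xi<\varepsilon$ and $s\in S$ put
\[
w(\xi,s)=e^{cs}u_s(\rho(s)+\xi,s).
\]
By \eqref{linear}, $0<w\le C\xi$. The function $e^{cs}u_s$ solves the heat equation where $u>0$. Since $\rho$ is Lipschitz and $\varepsilon$ is small, the rectangle in (F3) with $z=\rho(s)+\xi$ and $d=\xi$ lies to the right of the boundary. On it $u_s\le C\xi$, so $|w_\xi|\le C$.

Extend $w$ to $\Omega=(-\varepsilon,\varepsilon)\times S$ as an odd function of $\xi$. It is Lipschitz in $\xi$, and we claim that
\begin{equation}\label{eqw}
w_s-w_{\xi\xi}=\rho'(s)\sgn(\xi)\,w_\xi\quad\text{in distributions on }\Omega .
\end{equation}
For $\xi\ne0$ this is the chain rule. Both sides are odd, so it suffices to test with odd functions $\phi$, and these satisfy $|\phi|\le C|\xi|$. Cutting $\phi$ off in $\{|\xi|<\eta\}$ therefore keeps $\phi_s$ and $\phi_\xi$ bounded, and changes
\[
\iint\big(-w\phi_s+w_\xi\phi_\xi-\rho'\sgn(\xi)w_\xi\phi\big)
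\]
by $O(\eta)$. Letting $\eta\downarrow0$ proves \eqref{eqw}.

Let $\Gamma(\xi,s)=(4\pi s)^{-1/2}e^{-\xi^2/4s}\one_{\{s>0\}}$ be the heat kernel. For $\chi\in C_c^\infty(\Omega)$, equation \eqref{eqw} gives $(\partial_s-\partial_{\xi\xi})(\chi w)=R$, and hence
\begin{equation}\label{duhamel}
(\chi w)_\xi=\Gamma_\xi*R,\qquad
R=\big(\chi\rho'\sgn(\xi)-2\chi_\xi\big)w_\xi+(\chi_s-\chi_{\xi\xi})w .
\end{equation}
Here $R$ is bounded with compact support, and $\Gamma_\xi$ is locally integrable. So $w_\xi$ is continuous in $\Omega$.

{\bf Step 2: The speed of the boundary.} For $\xi>0$, the function $s\mapsto u_z(\rho(s)+\xi,s)$ is Lipschitz, with derivative $e^{-cs}w_\xi+\rho'u_{zz}$ a.e. As $\xi\downarrow0$, we have $u_z\to0$ and $u_{zz}=u_s+cu+F\to F(\rho(s))$, uniformly in $s$. Integrating over any subinterval of $S$ and passing to the limit, we find
\begin{equation}\label{stefan}
F(\rho(s))\,\rho'(s)=-e^{-cs}w_\xi(0,s)\quad\text{for a.e. }s\in S .
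\end{equation}

{\bf Step 3: Iteration.} By scaling, $\|\Gamma_\xi(\cdot,s)\|_{L^1}=Cs^{-1/2}$ and $\|\Gamma_{\xi s}(\cdot,s)\|_{L^1}=Cs^{-3/2}$ for $s>0$. With $\Delta_\delta$ acting on the time variable, it follows that
\[
\|\Delta_\delta\Gamma_\xi\|_{L^1(\mathbb R^2)}\le C\int_0^{2\delta}s^{-1/2}ds+C\delta\int_\delta^\infty s^{-3/2}ds\le C\delta^{1/2}.
\]
Thus \eqref{duhamel} gives, for every integer $m\ge0$,
\begin{equation}\label{gain}
\|\Delta_\delta^{m+1}(\chi w)_\xi\|_\infty=\|(\Delta_\delta\Gamma_\xi)*(\Delta_\delta^mR)\|_\infty\le C\delta^{1/2}\|\Delta_\delta^mR\|_\infty .
\end{equation}

Say that a function on $\Omega$ is \emph{of class $\alpha$} if it is $C^\alpha$ in $s$, with bounds that are locally uniform in $(\xi,s)$. By \eqref{gain} with $m=0$, $w_\xi$ is of class $1/2$, and hence of class $1/4$.

Suppose that $w_\xi$ is of class $\alpha\in\{\frac14,\frac34,\frac54,\dots\}$. Then so is $w=\int_0^\xi w_\xi$. A primitive of $F$ is a smooth diffeomorphism of $I$ onto its image, so \eqref{stefan} shows that $\rho\in C^{1+\alpha}_{loc}(S)$. Therefore $R$ is of class $\alpha$. By \eqref{gain} with $m>\alpha$ and by (F4), $(\chi w)_\xi$ is of class $\alpha+1/2$. Since $\chi$ is arbitrary, the same holds for $w_\xi$. By induction, $\rho\in C^\infty(S)$.

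Finally, for $\xi>0$ the function $w$ is now a positive classical solution of \eqref{eqw}, and $w(0,s)=0$. Hopf's lemma gives $w_\xi(0,s)>0$, so $\rho'<0$ by \eqref{stefan}.
\end{proof}

We now return to the variables $y$ and $t=T-s$, allowing any $t<T$. In Case III put $t_*=T-s_*$, where $s_*$ is the number that Lemma \ref{lem:shape}(d) assigns to $P$. Note that $s_*$ does not depend on $T$. In the other cases put $t_*=-\infty$.

\begin{theorem}\label{thm:dual}
The set $\{y>0:v(y,T-t)=\psi(y)\}$ equals
\[
\{y>0:h(t)\le y\le g(t)\}\cup[f(t),\infty)
\]
if $P\ne\emptyset$ and $t\ge t_*$, and equals $[f(t),\infty)$ otherwise. Here $0\le h\le g<k<f<\infty$ and $g>0$. The function $f$ is $C^\infty$, with $f'<0$ and $f(T-)=k$. If $P\neq\emptyset$, then:
\begin{itemize}
\item[(a)] $g\in C^\infty(t_*,T)$, $g'>0$ and $g(T-)=\sup P$;
\item[(b)] in Cases I and II, $h\equiv0$;
\item[(c)] in Case III, $h\in C^\infty(t_*,T)$, $h'<0$ and $h(T-)=y_T$, and both $h$ and $g$ tend to $h(t_*)=g(t_*)$ as $t\downarrow t_*$.
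\end{itemize}
\end{theorem}

\begin{proof}
The description of the set follows from Lemmas \ref{lem:pos} and \ref{lem:shape}. The limits at $T$ hold because $\bigcup_{s>0}Z_s=I$, by Lemma \ref{lem:shape}(b). Smoothness and the signs of the derivatives follow from Lemma \ref{lem:smooth}.
\end{proof}

\section{The solution and the free boundaries of the original problem \eqref{V}}

\begin{lemma}\label{lem:vyy}
On each compact subset of $\{(y,s)\in Q:y\le f(T-s)\}$, the derivative $v_{yy}$ has a positive lower bound off the graphs of $f$, $g$ and $h$.
\end{lemma}

\begin{proof}
In the interior of $\ER_y\cap\{y<k\}$ we have $v_{yy}=\psi''>0$. In $\CR_y$, since $v_s\ge0$,
\[
\frac{a^2}{2}y^2v_{yy}\ge\beta v-(\beta-r)yv_y .
\]
The right side is continuous in $Q$. On $\ER_y$ it equals $\Psi+\frac{a^2}{2}y^2\psi''$, which is positive by Lemma \ref{lem:pos}. This gives the lower bound near each point of $\ER_y$.

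It remains to show that $v_{yy}$ has no zero in $\CR_y$. Since $y\partial_y$ commutes with $\cL$, the function $y^2v_{yy}\ge0$ solves the same equation there as $v$. By (F2), a zero would spread along its whole horizontal segment in $\CR_y$. That segment ends at a point of $\ER_y$, because $f<\infty$. This contradicts the bound just proved.
\end{proof}

Since $v$ is convex in $y$ and $v\ge\psi\to\infty$ as $y\downarrow0$, we have $v_y(0+,s)=-\infty$. Also $v_y(f(t),T-t)=0$. By Lemma \ref{lem:vyy}, $-v_y(\cdot,T-t)$ is therefore a decreasing bijection from $(0,f(t)]$ onto $[0,\infty)$. Let $J(\cdot,t)$ be its inverse. Because $v_y$ and $f$ are continuous, $J$ is continuous on $Q_x=[0,\infty)\times(0,T)$. Define
\begin{equation}\label{Vhat}
\hV(x,t)=\min_{y>0}\big(v(y,T-t)+xy\big)=v(J(x,t),T-t)+xJ(x,t).
\end{equation}
Whenever $g(t)$ and $h(t)$ are defined, put
\begin{equation}\label{GH}
G(t)=g(t)^{\frac1{\gamma-1}}+b-K,\qquad H(t)=h(t)^{\frac1{\gamma-1}}+b-K,
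\end{equation}
with $H=+\infty$ if $h=0$. These are the images of $g$ and $h$ under $-\psi'$.

\begin{theorem}\label{thm:V}
Assume \eqref{ass}. Then $\hV$ is a strong solution of \eqref{V}, and $\hV,\hV_x\in C(Q_x)$. For $x>0$ it is smooth off the graphs of $G$ and $H$. It satisfies
\[
\hV_t\le0,\qquad\hV_x>0,\qquad\hV_{xx}<0,
\]
where $\hV_t$ and $\hV_{xx}$ are taken off these graphs, and $\hV_{xx}$ lies locally in $Q_x$ between two negative constants. Moreover, for $0<t<T$,
\[
\hV_x(0,t)=f(t),\qquad\lim_{x\to\infty}\hV(x,t)=\infty,\qquad\lim_{x\to\infty}\hV_x(x,t)=0 .
\]
\end{theorem}

\begin{proof}
Locally, the minimizer in \eqref{Vhat} stays in a compact subset of $(0,\infty)$. So $\hV$ is locally Lipschitz, and $\hV_x=J>0$. By Lemma \ref{lem:vyy}, $J$ is locally Lipschitz in $x$, so $\hV\in W^{2,1}_{\infty,loc}$. Let $x>0$ and let $(x,t)$ lie off the graphs of $G$ and $H$. Then $v$ is smooth near $(y,s)=(J(x,t),T-t)$, and the implicit function theorem gives
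\[
x=-v_y,\qquad\hV=v-yv_y,\qquad\hV_{xx}=-1/v_{yy},\qquad\hV_t=-v_s .
\]
The signs and bounds follow, and so does
\begin{equation}\label{same}
-\hV_t+\frac{a^2}{2}\frac{\hV_x^2}{\hV_{xx}}-rx\hV_x+\beta\hV=v_s-\cL v .
\end{equation}

For any $x>0$, with $(y,s)=(J(x,t),T-t)$, we have
\[
\hV(x,t)=v(y,s)+xy\ge\psi(y)+xy\ge\varphi(x).
\]
If $v(y,s)=\psi(y)$, then $y\ne k$ and $\psi'(y)=v_y(y,s)=-x$, so both inequalities are equalities. Hence
\begin{equation}\label{contact}
\hV(x,t)=\varphi(x)\iff v(y,s)=\psi(y),\quad\text{and in that case }x=-\psi'(y).
\end{equation}
Together with \eqref{same} and \eqref{v}, this proves the variational inequality in \eqref{V}.

Since $v(y,s)\downarrow\psi(y)$ as $s\downarrow0$, we may exchange two infima to get
\[
\hV(x,T-)=\inf_{y>0}\,\inf_{s>0}\big(v(y,s)+xy\big)=\inf_{y>0}\big(\psi(y)+xy\big)=\varphi(x).
\]
From $J(0,t)=f(t)$ we get $\hV(0,t)=K^\gamma/\gamma$ and $\hV_x(0,t)=f(t)$. The limits as $x\to\infty$ follow from $\hV\ge\varphi$ and $J\to0$.
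\end{proof}

Since $\hV(0,t)=\varphi(0)$ always, we leave out $x=0$ and define the exercise region by
\[
\ER_x=\{(x,t):x>0,\ 0<t<T,\ \hV(x,t)=\varphi(x)\}.
\]
When $\Psi$ changes sign in $(0,k)$, put
\[
x_T=-\psi'(y_T)=\frac{r(b-K)}{\kappa}+b-K .
\]

\begin{theorem}\label{thm:case}
Assume \eqref{ass}, and let $\kappa$ and $\Psi$ be given by \eqref{Psi}. If $P=\emptyset$, then $\ER_x=\emptyset$. Otherwise
\[
\ER_x=\{(x,t):G(t)\le x\le H(t),\ 0<t<T,\ t\ge t_*\}.
\]
On $(t_*,T)$ the boundary $G$ is $C^\infty$ with $G'<0$, and $H$, when finite, is $C^\infty$ with $H'>0$. Here $t_*=-\infty$ except in Case III. The classification is as follows.

\medskip
\noindent{\bf Case I: $\kappa\ge0$, $\Psi(k)\ge0$.} If $\kappa$ and $\Psi(k)$ are not both zero, then
\[
H\equiv+\infty,\qquad\hx=G(T-)<G(t)<\infty .
\]
If $\kappa=\Psi(k)=0$, then $\ER_x=\emptyset$.

\medskip
\noindent{\bf Case II: $\kappa\ge0$, $\Psi(k)<0$.} If $\kappa>0$, then
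\[
H\equiv+\infty,\qquad\hx<x_T=G(T-)<G(t)<\infty .
\]
If $\kappa=0$, then $\ER_x=\emptyset$.

\medskip
\noindent{\bf Case III: $\kappa<0$, $\Psi(k)>0$.} Here $t_*=T-s_*$, where $s_*\in(0,\infty)$ is independent of $T$, and
\[
\hx=G(T-)<G(t)<H(t)<H(T-)=x_T,\qquad t_*<t<T .
\]
The two boundaries meet at $t_*$, and there is no exercise before $t_*$.

\medskip
\noindent{\bf Case IV: $\kappa<0$, $\Psi(k)\le0$.} Here $\ER_x=\emptyset$.
\end{theorem}

\begin{proof}
By \eqref{contact}, the section of $\ER_x$ at time $t$ is the image of $\{y<k:v(y,T-t)=\psi(y)\}$ under the map $-\psi'(y)=y^{1/(\gamma-1)}+b-K$. This map is smooth, has negative derivative, and sends $0+$, $y_T$ and $k-$ to $+\infty$, $x_T$ and $\hx$. Now apply Theorem \ref{thm:dual} and the table in Section 3. In Case III, $G<H$ after $t_*$ because $G(t_*)=H(t_*)$ and $G'<0<H'$.
\end{proof}

\begin{remark}\label{rem:corr}\rm
Theorems \ref{thm:dual}, \ref{thm:V} and \ref{thm:case} are Theorems 4.3, 5.4 and 5.5 of the 2015 version of \cite{GLXY}, with strict monotonicity added and with two necessary corrections.

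The first concerns $\kappa=\Psi(k)=0$, which happens for instance when $K=b$ and $\beta=r\gamma+\frac{a^2}{2}\frac{\gamma}{1-\gamma}$. The original Case I includes these parameters and asserts that $G(T-)=\hx$, but the exercise region is empty.

The second concerns Case III, where the original statement has $G$ and $H$ on all of $(0,T)$. This is correct when $T\le s_*$. When $T>s_*$, the boundaries do not exist for $t<T-s_*$.
\end{remark}

The proof of the main result is complete. We add the verification step, which follows the duality argument of Karatzas-Wang (2000). It also yields Lemma 2.1 of \cite{GLXY}.

\begin{proposition}
Under \eqref{ass}, the value function \eqref{value} equals $\hV$ on $Q_x$. In particular, $V(x,T-)=\varphi(x)$.
\end{proposition}

\begin{proof}
Shift the initial time to $0$, so that the horizon is $s=T-t$, and put $\zeta_\theta=e^{-\beta\theta}M_\theta$. For an admissible portfolio,
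\begin{equation}\label{budget}
d(\zeta X)=\zeta\,(\sigma'\pi-X\sigma^{-1}\mu)'\,dW .
\end{equation}
So $\zeta X$ is a nonnegative local martingale, and $E[\zeta_\tau X_\tau]\le x$. Since $U(X_\tau)\le\psi(yM_\tau)+yM_\tau X_\tau$, we get $V(x,t)\le v(y,s)+xy$ for all $y>0$. Thus $V\le\hV$. At $x=0$, immediate stopping gives equality.

For $x>0$, let $y=J(x,t)$ and let $\tau$ be the optimal time from (F1). We have $yM_\tau\ne k$ a.s., by Lemma \ref{lem:pos} and because $M_s$ has a density. Put $X^*=-\psi'(yM_\tau)$. It is either $0$ or larger than $\hx$, so
\[
U(X^*)=\varphi(X^*)=\psi(yM_\tau)+yM_\tau X^* .
\]
The function $\tilde y\mapsto E[e^{-\beta\tau}\psi(\tilde yM_\tau)]$ touches $v(\cdot,s)$ from below at $y$. Comparing derivatives, by dominated convergence, gives $E[\zeta_\tau X^*]=-v_y(y,s)=x$. By martingale representation and \eqref{budget}, there is a portfolio with $\zeta_\theta X_\theta=E[\zeta_\tau X^*\mid\mathcal F_\theta]\ge0$ up to $\tau$; we take $\pi=0$ afterwards. It is square integrable by the Burkholder--Davis--Gundy and H\"older inequalities, since $X^*$ and $\sup_{\theta\le s}\zeta_\theta^{\pm1}$ have all moments. This strategy starts from $x$ and earns $E[e^{-\beta\tau}U(X^*)]=v(y,s)+xy=\hV(x,t)$.
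\end{proof}

\section{Conclusions}

Under \eqref{ass}, the structure of the problem comes from three estimates. The convexity inequality \eqref{key} gives the shape of the exercise region, the barrier \eqref{barrier} makes its boundaries locally Lipschitz, and the convolution bound \eqref{gain} makes them smooth. The parameters enter the classification only through the interval $P$. For a manager with positive wealth, the levels at which it is optimal to stop before maturity form a half-line, a bounded interval or the empty set. A bounded interval is present only while the remaining time is at most $s_*$.

\end{document}
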